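# The Size of Exact and Approximate Linear Programs for Random Binary Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs that describe the solutions of a binary constraint problem (BCP) with $n$ variables, domain size $d$, and fixed tree-width $k\ge 2$. For large $n$ and $d$, the worst case takes $\Theta(nd^{k+1})$ inequalities, even with auxiliary variables. On an explicit family of networks, with $n$ polynomially bounded in $d$, this holds for almost all constraint tables. On every fixed network of large tree-width $k$, almost all tables need $d^{k^{\Omega(1)}}$ inequalities. In contrast, on polynomial-size networks of bounded degree and tree-width, almost all tables admit a relaxation with $nd(\log d/\varepsilon)^{O(1)}$ inequalities that is within a factor $1+\varepsilon$ for all nonnegative objectives.

**Keywords:** constraint programming, extended formulations, tree-width, random constraints

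## 1 Introduction

A tractable subproblem can be handled by a dedicated search routine, or by a linear programming (LP) relaxation that has no gap. The second option is attractive because the relaxation stays useful when side constraints are added. Its cost depends on how many inequalities it takes to close the gap.

Sellmann, Mercier, and Leventhal [15] pursued this idea for BCPs of bounded tree-width and asked whether the exponents in their construction could be reduced. Their claim that the support formulation is exact on trees was later corrected [14], and we do not use it. Kolman and Koutecký [10] gave an exact formulation with one variable for each assignment to each bag of a tree-decomposition. Its size, $O(nd^{k+1})$, is linear in $n$, so the remaining exponent is that of the domain size. They asked for the best possible bound.

For Boolean variables, lower bounds exponential in the tree-width appear in [1, 5]. For large domains, the closest result we know is by Gajarský, Hliněný, and Tiwary [8]. Read as a BCP, their construction needs $d^{ck}$ inequalities for some constant $c>0$. It uses specially designed tables and does not determine the exponent. Braun, Fiorini, and Pokutta [2] proved average-case bounds for stable sets, where the network is random and the domain is Boolean.

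In this paper we choose the network and draw the tables at random, as in the experiments of [15]. For each $k\ge2$ we give networks of tree-width $k$ on which $nd^{k+1}$ is optimal up to a constant factor for almost all tables (Theorem 1). For every fixed network of large tree-width we obtain the weaker exponent $k^{\Omega(1)}$ (Theorem 2).

These instances are easy in other respects. On a fixed network, search solves them in time nearly linear in $d$ (Proposition 1). For bounded degree and tree-width, an LP of size nearly linear in $d$ approximates all nonnegative objectives (Theorem 3). The large exponent is therefore the price of closing the gap completely.

## 2 Random Binary Constraint Problems

We begin with the problems and their polytopes.

**Definition 1 (Random BCP).**

- A BCP consists of a network $G=(V,E)$ on $n$ variables with domain $[d]=\{1,\dots,d\}$ and a table of allowed value pairs for each edge. Two values of adjacent variables are *compatible* if their pair is allowed, and otherwise they *conflict*.
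- A *solution* is an assignment $x\in[d]^V$ without conflicts. We write $\mathrm{Sol}$ for the set of solutions.
- In a *random BCP* on $G$, each pair of each table is allowed independently with probability $1/2$.

**Definition 2 (Extension Complexity).** The polytope of a BCP $\mathcal P$ is the convex hull of the vectors $y_{va}=[x_v=a]$ for $x\in\mathrm{Sol}$, where brackets denote truth values. The number $\mathrm{xc}(\mathcal P)$ is the least number of inequalities in a linear system that projects onto this polytope. Auxiliary variables and equations are free, and the system may depend arbitrarily on the tables.

Upper bounds rest on the standard *gluing property* of tree-decompositions (see [10]). Suppose each bag has a probability distribution on its assignments, and adjacent bags agree on their common variables. Then these distributions are the marginals of one joint distribution. One nonnegative variable per allowed bag assignment thus suffices, and tree-width $k$ gives
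$$\mathrm{xc}(\mathcal P)\le nd^{k+1}.\tag{1}$$

Throughout, $d\to\infty$, logarithms are binary, and $s=\lceil\log^2d\rceil$. *With high probability* means with probability $1-d^{-\omega(1)}$. Hidden constants may depend on the tree-width, on the degree bound $\Delta$, and on the network when it is fixed.

A family of tuples is *scattered* if any two of them differ in every coordinate. Two assignments $x,x'$ *clash on* $C\subseteq V$ if, for every edge $uv$ inside $C$, both $(x_u,x'_v)$ and $(x'_u,x_v)$ are conflicts.

**Lemma 1.** *Let $G$ have degree at most $\Delta$ and $n\le d^{O(1)}$ variables. With high probability, a random BCP on $G$ has the following properties.*

*(a) Take a variable $v$ and $j\le\frac12\log d$ distinct pairs $(u,a)$, each consisting of a neighbor of $v$ and a value. Prescribe "compatible" or "conflict" for each pair. Then between $\frac12 2^{-j}d$ and $2\cdot2^{-j}d$ values of $v$ meet the prescription.*

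*(b) Take $s$ values of $v$ and $s$ scattered assignments to a nonempty set of neighbors of $v$. Then one of the values is compatible with every entry of one of the assignments.*

*If $G$ is fixed, the following also hold with high probability for every nonempty $C\subseteq V$.*

*(c) Among any $s$ scattered assignments to $C$, two clash on $C$.*

*(d) Given $s$ values for each variable of $C$, some choice from these lists satisfies all constraints inside $C$.*

*Proof.* (a) The count is binomial with mean at least $\sqrt d$. By Chernoff's bound it leaves the range with probability at most $2e^{-\sqrt d/8}$. There are $2^{O(\log^2d)}$ choices to consider.

(b) The $s^2$ combinations of a value and an assignment use disjoint table entries. All of them fail with probability at most $(1-2^{-\Delta})^{s^2}$.

(c) The $\binom s2$ pairs use disjoint table entries, and each clashes with probability at least $4^{-|E|}$.

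(d) Take a prime $\rho\in[s/2,s]$. Index $\rho$ values of each list by the residues modulo $\rho$, and identify the variables with distinct residues. Any two of the $\rho^2$ assignments $v\mapsto i+jv$ agree on at most one variable. They therefore succeed independently, each with probability at least $2^{-|E|}$.

In (b)–(d), a fixed choice fails with probability $2^{-\Omega(s^2)}$, and there are $d^{O(s)}$ choices. □

By (a), every conflict-free partial assignment extends greedily to a solution, and a fixed network has $\Omega(d^n)$ solutions.

For even $d$, the lemma also holds when each table allows exactly half of its pairs, as in [15]. Each failure event involves $O(1)$ tables, so this conditioning multiplies its probability by only $d^{O(1)}$. We use randomness only through Lemma 1.

## 3 Inequalities That Compare Two Solutions

Our lower bounds use one valid inequality for each reference solution $\kappa$.

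**Definition 3 (Test).** A *test* on $S\subseteq\mathrm{Sol}$ is a function $\sigma:S\times\mathrm{Sol}\to\mathbb R_{\ge0}$ such that, for each $\kappa\in S$,

- $\sigma(\kappa,x)$ is a sum of functions of single coordinates $x_v$, and
- $\sigma(\kappa,\kappa)>0$.

A set $F\subseteq S$ is *positive* if $\sigma(\kappa,x)>0$ for all $\kappa,x\in F$.

The next lemma is the rectangle covering bound of Yannakakis [17].

**Lemma 2.** *Let $\mathcal P$ have at least two solutions. If all positive sets of a test on $S$ have size at most $f$, then $\mathrm{xc}(\mathcal P)\ge|S|/f$.*

*Proof.* Each $\sigma(\kappa,\cdot)$ is the slack of a valid linear inequality in $y$. By the factorization theorem ([17]; see [6, Theorem 2.6]), we can write
$$\sigma(\kappa,x)=\sum_{j=1}^{\mathrm{xc}(\mathcal P)}a_j(\kappa)b_j(x)\qquad\text{with }a_j,b_j\ge0.$$
The sets $\{\kappa\in S: a_j(\kappa)b_j(\kappa)>0\}$ are positive and cover $S$. □

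We build tests from two kinds of bits, defined for variables $u$ and their neighbors $v$:
$$\delta_u=[x_u\ne\kappa_u],\qquad \tau_{uv}=[\kappa_u\text{ conflicts with }x_v].$$
For fixed $\kappa$, the bit $\tau_{uv}$ depends on $x_v$ alone. A test may therefore use any function of the bits $(\tau_{uv})_u$ at one variable $v$. Since $x$ and $\kappa$ are both solutions,
$$\tau_{uv}\le\delta_u\qquad\text{and}\qquad\tau_{uv}\le\delta_v.\tag{2}$$

A pair of disjoint sets $Z,C\subseteq V$ with $C\neq\emptyset$ is a *zero pattern* if $\sigma(\kappa,x)=0$ whenever $\kappa$ and $x$ agree on $Z$ and clash on $C$. Given a zero pattern and a positive set $F$, fix for each $\alpha\in[d]^Z$ a maximal family
$$\Sigma(\alpha)\subseteq\{x\in F:x_Z=\alpha\}$$
whose members pairwise differ on every variable of $C$. Such maximal families are familiar from the proof of the sunflower lemma [4].

**Lemma 3.** *Assume (c). Then $|\Sigma(\alpha)|<s$ for all $\alpha$, and every $x\in F$ agrees with a member of $\Sigma(x_Z)$ on some variable $v\in C$.*

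*Proof.* Among $s$ members, two would clash on $C$, contradicting positivity. The second statement follows from maximality. □

We say that this $v$ is *predicted* for $x$. Once $x_Z$ is known, fewer than $s$ possibilities remain for $x_v$. To bound $|F|$, we look for many predictions that do not depend on each other in a circle.

## 4 Networks That Need the Full Exponent

Fix $k\ge2$. The network $H_k$ has $k+1$ *hubs*. Every two hubs $i,j$ are joined by $2k+3$ paths
$$i - u - m - u' - j,$$
and all these paths have distinct inner vertices. We call $u,u'$ *ports* and $m=m(u)=m(u')$ a *middle*. Let $W_i$ be the set of ports adjacent to hub $i$, let $W$ be the set of all ports, and let $M$ be the set of middles. The number of variables is $N=k+1+|W|+|M|$.

The tree-width of $H_k$ is $k$. It has a $K_{k+1}$ minor, and it decomposes into one bag of all hubs together with bags $\{i,j,m\}$, $\{i,u,m\}$, $\{j,u',m\}$ for each path.

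For each hub $i$, and each middle $m$ with ports $u,u'$, put
$$\beta_i=[\tau_{ui}=1\text{ for all but at most }k+1\text{ ports }u\in W_i],$$
$$\gamma_m=\delta_u+\delta_{u'}-\max(\tau_{um},\tau_{u'm}).$$
Define
$$\sigma(\kappa,x)=1-\sum_i\beta_i+\sum_m\gamma_m.\tag{3}$$

We check that this is a test on $\mathrm{Sol}$. By (2), $\gamma_m\ge\delta_u\delta_{u'}$. If $\beta_i=\beta_j=1$, then one of the $2k+3$ paths between $i$ and $j$ has $\tau_{ui}=\tau_{u'j}=1$, and its middle has $\gamma_m\ge1$. With $b=\sum_i\beta_i$ we get
$$\sigma\ge1-b+\binom b2=\frac{(b-1)(b-2)}2\ge0.$$
The last step is a clique inequality of the Boolean quadric polytope [12]. Finally, $\sigma(\kappa,\kappa)=1$ because $|W_i|>k+1$.

**Lemma 4.** *If a BCP on $H_k$ satisfies (a) and (c), then every positive set $F$ of the test (3) has size $O(d^{N-k-1})$.*

*Proof.* Call $U\subseteq W_i$ *large* if $|W_i\setminus U|\le k+1$. For large $U$ we have the following rule.

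$(*)$ If $\kappa$ and $x$ agree on $W\setminus U$, and $\kappa_u$ conflicts with both $x_i$ and $x_{m(u)}$ for every $u\in U$, then $\sigma(\kappa,x)=0$.

Indeed, (2) then gives $\beta_i=1$, $\beta_j=0$ for $j\neq i$, and $\gamma_m=0$ for all $m$. In particular, $Z=W\setminus U$ and $C=\{i\}\cup U\cup m(U)$ form a zero pattern. Write $\Sigma(U,\alpha)$ for its maximal families and $\ell(U,\alpha)<s$ for their sizes.

For $x\in F$ and each hub $i$, run the following process, starting with $U_1=W_i$. At step $t$, apply Lemma 3 to the pattern of $U_t$. If $i$ is predicted, stop. Otherwise some $v_t\in\{u_t,m(u_t)\}$ with $u_t\in U_t$ is predicted, and we set $U_{t+1}=U_t\setminus\{u_t\}$. The sets $U_1,\dots,U_{k+2}$ are large, so up to $k+2$ steps can be performed. We count the elements of $F$ in two cases.

*Case 1: for some hub $i$, all $k+2$ steps pass without stopping.* The variables $v_1,\dots,v_{k+2}$ are distinct, and $W\setminus U_t$ contains none of $v_t,\dots,v_{k+2}$. Specify $i$, the sequence $(v_t)$, and the values of all other variables. We can then recover $x_{v_1},x_{v_2},\dots$ in order, with fewer than $s$ choices each. This case contributes
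$$O(s^{k+2}d^{N-k-2})=o(d^{N-k-1})$$
elements.

*Case 2: the process stops for every hub $i$, at a large set $U^i$.* There are $O(1)$ choices of these sets, so fix one. Let $F_W$ be the projection of $F$ to the ports. Given $\omega=x_W$, there are $\ell(U^i,\omega_{W\setminus U^i})$ possibilities for $x_i$. The number of such $x$ is therefore at most
$$d^{|M|}\sum_{\omega\in F_W}\prod_i\ell(U^i,\omega_{W\setminus U^i})\;\le\; d^{|M|}\sum_i\sum_{\omega\in F_W}\ell(U^i,\omega_{W\setminus U^i})^{k+1}.\tag{4}$$

We show that large values of $\ell$ are rare. Fix a large $U\subseteq W_i$ and an $\alpha$ with $\ell=\ell(U,\alpha)\ge1$. Put $\ell'=\min(\ell,\lfloor\frac14\log d\rfloor)$ and take distinct $x^1,\dots,x^{\ell'}\in\Sigma(U,\alpha)$.

For an assignment $\omega_U$, record for each $u\in U$ and $t\le\ell'$ whether $\omega_u$ conflicts with $x^t_i$ and whether it conflicts with $x^t_{m(u)}$. At each port these are conditions on $2\ell'$ distinct pairs. By (a), each record belongs to at most $(2\cdot4^{-\ell'}d)^{|U|}$ assignments.

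Suppose $(\alpha,\omega_U)\in F_W$. By $(*)$ and positivity, there is no $t$ for which all $2|U|$ entries are conflicts. This leaves $(4^{|U|}-1)^{\ell'}$ records. Hence the number of $\omega\in F_W$ that extend $\alpha$ is at most
$$(2d)^{|U|}\,(1-4^{-|U|})^{\ell'}.$$
Since $\ell<s$, we have $\ell=O(\ell'^2)$, and so this number is $O(d^{|U|}/\ell^{k+1})$. Summing over $\alpha$, each inner sum on the right of (4) is $O(d^{|W|})$. Thus (4) is $O(d^{|M|+|W|})=O(d^{N-k-1})$. □

Lemmas 2 and 4 give the bound $\Omega(d^{k+1})$ for $H_k$. We now show that the bounds for disjoint copies add up.

**Theorem 1.** *Fix $k\ge2$ and $\Delta$. Let $G$ have degree at most $\Delta$ and $n\le d^{O(1)}$ variables, and let it contain $t\geq 1$ vertex-disjoint copies of $H_k$ as subgraphs. With high probability, a random BCP $\mathcal P$ on $G$ has*
$$\mathrm{xc}(\mathcal P)=\Omega(t\,d^{k+1}).$$

*Proof.* With high probability, (a) holds for $G$ and (c) holds for each copy, viewed as a BCP on $H_k$. Property (a) is inherited by the copies.

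Fix a solution $x^*$. For a variable $v$ in copy $c$, let $B_v$ be the set of values that conflict with $x^*_u$ for all neighbors $u$ of $v$ in that copy. Note that $x^*_v\notin B_v$. Let $S_c$ consist of the solutions that equal $x^*$ outside $c$ and have $x_v\in B_v$ on $c$. When we choose these values one at a time, each must meet a prescription on at most $2\Delta$ distinct pairs. So (a) gives $|S_c|=\Omega(d^N)$. The sets $S_c$ are pairwise disjoint.

Let $\sigma_c$ be the test (3) on copy $c$, and let $i$ be one of its hubs. For $\kappa\in S_c$ define
$$\sigma'(\kappa,x)=\sigma_c(\kappa,x)+\sigma_c(\kappa,x^*)\Big(\sum_{v\in c}\big[x_v\notin B_v\cup\{x^*_v\}\big]-[x_i=x^*_i]\Big).$$
If the sum over $v$ is nonzero, then $\sigma'\ge\sigma_c\ge0$. If it is zero, then $x_v=x^*_v$ forces $x_u=x^*_u$ at every neighbor $u$ in the copy. As $H_k$ is connected, only two cases remain:

- $x=x^*$ on all of $c$, and then $\sigma'=0$;
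- $x_v\in B_v$ on all of $c$, and then $\sigma'=\sigma_c$.

Hence $\sigma'$ is a test on $\bigcup_cS_c$, and it vanishes when $\kappa$ and $x$ lie in different sets $S_c$. Every positive set thus lies in a single $S_c$, and its restriction to $c$ is positive for $\sigma_c$. By Lemma 4 it has size $O(d^{N-k-1})$. Lemma 2 completes the proof. □

For $n\ge N$, take $\lfloor n/N\rfloor$ disjoint copies of $H_k$ and add isolated variables. This network has tree-width $k$. By Theorem 1 and (1), almost all of its tables need $\Theta(nd^{k+1})$ inequalities when $n\le d^{O(1)}$.

The proof used only (a) and (c). We may therefore repeat one good choice of tables in all copies, with no upper limit on $n$. This gives:

**Corollary 1.** *For fixed $k\ge2$, all $n\ge N$, and all sufficiently large $d$, the largest extension complexity of a BCP with $n$ variables, domain size $d$, and tree-width $k$ is $\Theta(nd^{k+1})$.*

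## 5 Arbitrary Networks of Large Tree-Width

A network of large tree-width need not contain $H_k$. It does contain large planar circuits, and we use these to build a different test. The following lemma will order the predictions. The weight $|z|$ of a binary vector is its number of ones.

**Lemma 5.** *Let $r\geq1$, $D=2r^2+8r$, and $w=4r$. Suppose each $z\in\mathbb F_2^D$ of weight $w$ is given a linear form $\chi_z$ in at most two coordinates with $\chi_z(z)=1$. Then there are $z^1,\dots,z^r$ of weight $w$ whose forms are linearly independent and satisfy $\chi_{z^l}(z^j)=1$ for all $j\le l$.*

*Proof.* For $J\subseteq[D]$, a *$J$-chain* is a sequence of weight-$w$ vectors supported in $J$ such that $\chi_{z^l}(z^j)=1$ for $j\le l$ and the forms restricted to $J$ are independent. We show by induction on $\ell\le r$ that $|J|\ge8r+2r\ell$ guarantees a $J$-chain of length $\ell$. The case $\ell=0$ is trivial.

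Suppose a longest $J$-chain has length less than $\ell$. It is nonempty, since any single vector of weight $w$ supported in $J$ is a chain. Let $z^*$ be its first vector, and let $Q$ be the set of coordinates of $J$ that occur in its forms. Then $|Q|<2r$.

Consider any $z$ of weight $w$ that is supported in $J$ and agrees with $z^*$ on $Q$. All forms of the chain equal 1 at $z$. Since $z$ cannot be placed in front of the chain, the restriction of $\chi_z$ to $J$ lies in the span of their restrictions. It therefore involves only coordinates in $Q$.

By induction there is a $(J\setminus Q)$-chain of length $\ell-1$. Let $Q'$ be the set of coordinates of $J\setminus Q$ that occur in its forms, so $|Q'|<2r$. Set $z=z^*$ on $Q$ and $z=0$ outside $J$. By independence, we can choose $z$ on $Q'$ so that all forms of this second chain equal 1. At least $4r$ coordinates of $J$ remain, and we use them to bring the weight to $w$.

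On $J$, the form $\chi_z$ is nonzero and involves only $Q$. It is thus independent of the forms of the second chain. Placing $z$ in front of that chain gives a $J$-chain of length $\ell$, a contradiction. □

Next we build a planar circuit $\Gamma_r$. Draw $D$ lines carrying bits $z_1,\dots,z_D$, so that every two cross once and no three meet. Replace each crossing by the usual planar crossover [11]: copy $z_i$ and $z_j$, combine the two inner copies into $z_i\oplus z_j$, copy this sum, and add it to each outer copy.

We call the edges of $\Gamma_r$ *wires* and its vertices *gates*. A gate is the end of a line, a copy gate, or an XOR gate. The graph has $O(r^4)$ vertices and degree at most three. The labelings of the wires that obey all gates correspond exactly to the vectors $z\in\mathbb F_2^D$. Every wire carries a form $z_i$ or $z_i\oplus z_j$, and all these forms occur.

**Theorem 2.** *There are absolute constants $c>0$ and $k_0$ such that, for every fixed network $G$ of tree-width $k\ge k_0$, a random BCP $\mathcal P$ on $G$ has $\mathrm{xc}(\mathcal P)\ge d^{\,k^c}$ with high probability.*

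*Proof.* By [3, 13], there is a constant $c_1$ such that every planar graph on $p\ge2$ vertices is a minor of every graph of tree-width at least $p^{c_1}$. A minor of degree at most three also occurs as a subdivision. We apply this to $\Gamma_r$ with each wire subdivided once. For some $r=k^{\Omega(1)}$, it follows that $G$ contains a subdivision of $\Gamma_r$ in which every wire has inner vertices. Call these inner vertices *wire variables*.

Let $\Phi(\kappa,x)$ be the sum of the following terms, where adjacency refers to the subdivision:

- $\delta_u-\tau_{uv}$, for each wire variable $u$ and each neighbor $v$;
- $\delta_v-\tau_{uv}$, for each ordered pair of adjacent wire variables $u,v$;
- for each gate $v$, the indicator that the bits $(\tau_{uv})_u$ disobey the gate.

By (2), all terms are nonnegative integers. If $\Phi=0$, the bits $\delta_u$ are constant along each wire and obey all gates. They are then the labeling of some $z$.

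We now use a squared inequality of the kind employed in [7]. Over the integers,
$$|z|^2=\sum_iz_i+\sum_{i<j}\big(z_i+z_j-(z_i\oplus z_j)\big).$$
So there is an affine function $\lambda$ of the bits $\delta_u$ that equals $(w-|z|)^2$ on the labeling of $z$. Let $\Lambda$ be the maximum of $|\lambda|$ over all 0/1 vectors. Then $\sigma=\lambda+\Lambda\Phi$ is a test on $\mathrm{Sol}$, with $\sigma(\kappa,\kappa)=w^2$.

For $z$ of weight $w$, let $Z_z$ be the set of wire variables that carry 0. Let $C_z$ consist of those that carry 1 and the gates adjacent to them. Suppose $\kappa$ and $x$ agree on $Z_z$ and clash on $C_z$. Then, for each wire variable $u$ and each neighbor $v$, both $\delta_u$ and $\tau_{uv}$ equal the bit carried by $u$. Hence $\Phi=\lambda=0$, and $(Z_z,C_z)$ is a zero pattern.

Let $F$ be positive and $x\in F$. For each $z$ of weight $w$, Lemma 3 gives a predicted variable $v(z)\in C_z$. If $v(z)$ is a wire variable, let $\chi_z$ be the form it carries. If it is a gate, let $\chi_z$ be the form of an incident wire that carries 1. Take $z^1,\dots,z^r$ from Lemma 5, and put $v_j=v(z^j)$.

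The forms at one gate span a space of dimension at most two, so at least $r/2$ of the $v_j$ are distinct. For $l\ge j$ we have $v_l\notin Z_{z^j}$, because $v_l$ is a gate or carries 1 under $z^j$. Given the sequence $(z^j,v_j)$ and the values of all other variables, we can thus recover $x_{v_1},\dots,x_{v_r}$ in order, with fewer than $s$ choices each.

There are $O(1)$ such sequences, so $|F|=O(s^rd^{\,n-r/2})$. Lemma 2 gives $\mathrm{xc}(\mathcal P)=\Omega(d^{r/2}/s^r)$, which exceeds $d^{r/3}$ for large $d$. □

Combined with (1), this shows that the exponent of $d$ for almost all tables is bounded over a class of networks if and only if the class has bounded tree-width.

## 6 Search and the Hashed Support Formulation

We first observe that search needs no large exponent on these instances.

**Proposition 1.** *On a fixed network, with high probability, a backtracking search optimizes every linear objective using $d(\log d)^{O(1)}$ table look-ups and arithmetic operations.*

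*Proof.* Sort each domain by profit. At each search node, delete the values that conflict with assigned variables. For each unassigned $v$, let $T_v$ consist of its $s$ best remaining values, or all of them if there are fewer.

If a completion exists, some optimal completion uses a value from some $T_v$. This is clear if a domain has at most $s$ values. Otherwise (d) gives a completion inside the sets $T_v$, and it is at least as good as any completion that avoids them all. We branch on these at most $ns$ values. The tree has $O((ns)^n)$ nodes, and each costs $O(d)$ operations. □

A small LP comes close to this performance. The support constraints of [15] require that the weight of a value be covered by compatible values of each neighbor. We refine them by recording a hash of the supported value. Hashing was used earlier to construct extended formulations by Kaibel, Pashkovich, and Theis [9].

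For $\eta\in(0,1]$, let $q$ be the least prime with $q\ge(\log d)/\eta$. Read the binary digits of $a-1$ as the coefficients of a polynomial over $\mathbb F_q$. Its value at $h\in\mathbb F_q$ is the *color* $h(a)$. Two distinct values have the same color for at most an $\eta$ fraction of all $h$.

Let $Q_h$ be the convex hull, over *all* assignments $x\in[d]^V$, of the vectors with coordinates
$$y_{va}=[x_v=a],\qquad z^h_{uc,vb}=[h(x_u)=c\text{ and }x_v=b],$$
where $(u,v)$ ranges over ordered pairs of adjacent variables.

**Hashed support model**
$$\begin{aligned}\max\ &\sum_{v,a}p_{va}y_{va}\\ \text{s.t. }&(y,z^h)\in Q_h&&\forall h,&(5)\\ &y_{ua}\le\sum_{b\text{ compatible with }a}z^h_{u\,h(a),\,vb}&&\forall h,\ (u,v),\ a.&(6)\end{aligned}$$

Every solution of the BCP gives a feasible point.

To describe $Q_h$, take a tree-decomposition of width $k$ with at most $n$ bags. Replace each bag by the colors of its variables and of their neighbors. This is again a tree-decomposition, because closed neighborhoods are connected. For each $v$, choose a bag that originally contained $v$ and attach a leaf. The leaf holds $x_v$, the color of $v$ (required to be $h(x_v)$), and the colors of the neighbors of $v$.

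Each coordinate of $Q_h$ is determined by one leaf. By the gluing property, the model has a description with at most
$$qn\big(q^{(k+1)(\Delta+1)}+dq^\Delta+\Delta d\big)\tag{7}$$
inequalities.

The analysis rests on the fact that, for a given objective, only the conflicts of a few values are costly to repair. Put $L=(3\Delta s)^\Delta$. Given a set $K$ of variable-value pairs, call an edge $uv$ *$K$-violated* by $x$ if $x_u$ and $x_v$ conflict and $(u,x_u)$ or $(v,x_v)$ belongs to $K$.

**Lemma 6.** *Assume (b). For every objective $p$ and variable $v$ there is a set $K_v$ of at most $L$ pairs with the following property. If no edge at $v$ is $K_v$-violated by an assignment $x$, then some value $b$ of $v$ with $p_{vb}\ge p_{vx_v}$ is compatible with $x_u$ for all neighbors $u$.*

*Proof.* For a set $J$ of neighbors and $A\subseteq[d]$, we construct a set $K(J,A)$ of size at most $(3\Delta s)^{|J|}$ with this property: if $x_v\in A$ and no edge from $v$ to $J$ is $K(J,A)$-violated, then some $b\in A$ with $p_{vb}\ge p_{vx_v}$ is compatible with $x_J$. The lemma is the case where $J$ contains all neighbors and $A=[d]$.

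If $J=\emptyset$, take the empty set. If $J\ne\emptyset$ and $|A|<s$, take $\{v\}\times A$. In both cases $b=x_v$ works.

Otherwise let $T$ consist of the $s$ most profitable values in $A$. Choose a maximal scattered family among the assignments to $J$ that are compatible with no value of $T$. By (b), it has fewer than $s$ members. Let $X$ be the set of pairs $(u,a)$ that occur in it, and let $A_{ua}$ be the set of values in $A$ compatible with $(u,a)$. Define
$$K(J,A)=(\{v\}\times T)\ \cup\ X\ \cup\bigcup_{(u,a)\in X}K(J\setminus\{u\},A_{ua}).$$
The size bound follows from $|X|\le\Delta s$.

If $x_v\in T$, take $b=x_v$. If not, every value of $T$ is at least as profitable as $x_v$, and we are done if one of them is compatible with $x_J$. In the remaining case, maximality gives $(u,x_u)\in X$ for some $u\in J$. The edge $uv$ is then satisfied, so $x_v\in A_{ux_u}$, and induction on $|J|$ supplies $b$. □

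**Theorem 3.** *Fix $k$ and $\Delta\ge1$. Let $G$ have tree-width at most $k$, degree at most $\Delta$, and $n\le d^{O(1)}$ variables. With high probability, a random BCP on $G$ has the following property. For every $\varepsilon\in(0,1]$, the hashed support model with $\eta=\varepsilon/(\Delta(\Delta+1)L)$ has $nd(\log d/\varepsilon)^{O(1)}$ inequalities, and for every objective $p\ge0$ its value is at most $1+\varepsilon$ times the integer optimum.*

*Proof.* We assume (a) and (b). The size follows from (7), since $q=O(\log^{2\Delta+1}d/\varepsilon)$.

Take a feasible point of the model. Choose $h$ uniformly, write $(y,z^h)$ as a convex combination of assignments, and draw $x$ from it. The expected profit of $x$ is $p\cdot y$.

Fix an ordered pair $(u,v)$ of adjacent variables and a value $a$ of $u$. Given $h$, the probability that $x_u=a$ and $x_v$ conflicts with $a$ is at most
$$\Pr[h(x_u)=h(a)]-\sum_{b\text{ compatible with }a}z^h_{u\,h(a),\,vb}\;\le\sum_{a'\ne a:\ h(a')=h(a)}y_{ua'},$$
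by (6). The vector $y$ does not depend on $h$, so the average of this bound over $h$ is at most $\eta$. Call $v$ *unsafe* if some edge at $v$ is $K_v$-violated by $x$. Each variable is unsafe with probability at most $\Delta L\eta$.

Now process the variables in any order. Give each the most profitable value that is compatible with the current values of its neighbors. Such a value exists by (a), and the final assignment is a solution.

When the turn of $v$ comes, its edges to processed neighbors are satisfied and its other edges are unchanged. If $v$ was not unsafe at the start, Lemma 6 therefore shows that its profit does not decrease. An unsafe variable loses at most $\max_ap_{va}$. Writing $\mathrm{OPT}$ for the integer optimum, we obtain
$$\mathrm{OPT}\ge p\cdot y-\Delta L\eta\sum_v\max_ap_{va}.$$

Finally, partition $V$ into $\Delta+1$ independent sets. The best values on any one of them extend to a solution by (a). Since $p\ge0$, this gives $\sum_v\max_ap_{va}\le(\Delta+1)\mathrm{OPT}$. Thus $p\cdot y\le(1+\varepsilon)\mathrm{OPT}$. □

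The constraints of the model do not depend on $p$, and its size is polynomial in $1/\varepsilon$. This is the kind of approximation that Van Vyve and Wolsey [16] sought for knapsack problems.

## 7 Summary and Future Work

For every fixed $k\ge2$, the size $nd^{k+1}$ of the tree-decomposition formulation is optimal up to a constant factor. On polynomially many disjoint copies of $H_k$, almost all tables need this size. For the same instances, $nd^{1+o(1)}$ operations suffice for exact search, and $nd^{1+o(1)}$ inequalities suffice for any fixed relative error on nonnegative objectives.

Our results are asymptotic, and the hidden constants grow quickly with $k$. The lower bounds do not cover trees. For general networks they leave the typical exponent between $k^c$ and $k+1$. Is it always linear in the tree-width, and which graph parameter determines it exactly? At what accuracy $\varepsilon$ does the full size $d^{k+1}$ become necessary? And can semidefinite programs describe these random polytopes with a smaller exponent?
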